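# A Short Proof of Recursive Feasibility for Safe Trajectory Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batkovic, Ali, Falcone and Zanon proved that their Model Predictive Control (MPC) scheme for trajectory tracking remains feasible and safe under constraints that are only revealed online. The result needs an exact model, initial feasibility, constraint predictions that never tighten and cover the true current constraint, and an invariant safe set inside the stabilizing set. In this paper, we give a short, self-contained proof under these hypotheses. We continue a plan to infinite time, so that every constraint holds from some time onward. Advancing the clock then only weakens the constraints, and the same trajectory shows that the next problem is feasible. No terminal controller, auxiliary lemma or case analysis is needed.

## I. Introduction

An MPC controller is useful only as long as its optimization problem has a feasible point. This is hard to ensure when some constraints, such as those due to moving obstacles, are learned during operation. Batkovic et al. [1] address the difficulty with Model Predictive Flexible trajectory Tracking Control (MPFTC). Their plans must enter a stabilizing set within $N$ steps and a safe set within $M\ge N$ steps, an idea with roots in motion planning [2], [3]. Their main result [1, Theorem 2] is that this scheme is recursively feasible and safe. It was later applied to a test vehicle in [4], which refers to [1] for the proof.

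The proof in [1] defines a terminal controller through a second optimization problem, shows in a lemma that this problem stays feasible, and then prolongs the MPC solution with that controller. The shortest alternative known to us is the classical argument that shifts the previous plan and appends one input [5]; see [6] for a recent analysis of its scope. That argument builds a new candidate and checks its parts separately.

In this paper, we keep one trajectory fixed and let the constraints move instead. The ingredients are not new. Reusing the tail of a plan is standard with infinite horizons [7], [8], and with shrinking horizons under constraints that relax over time [9]. The closest ideas for uncertain environments are the committed trajectories of the gatekeeper method [10], which are defined for all future time, and the stored safe input sequences of [11]. In those two works the stored plan is a fallback for when the online search fails. Here it shows that the finite-horizon problem of [1] never becomes infeasible.

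The paper offers (a) a short proof of the main theorem of [1], for an exact model, a feasible start, consistent constraint predictions that cover the current constraint, and an invariant safe set inside the stabilizing set; and (b) for completeness, a brief treatment of the nominal stability result [1, Theorem 1]. In (b), convergence follows from the usual cost bounds and terminal conditions together with consistent predictions. For Lyapunov stability we add a neighborhood condition, and we show that it cannot simply be omitted. Part (a) does not depend on part (b).

Section II states the safety requirement, and Section III recalls MPFTC and treats the nominal case. Section IV contains the main proof. Section V gives two examples on the role of the hypotheses, and Section VI concludes.

### A. Notation

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^{n_u}.\tag{1}$$
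At time $n$ it is subject to a known constraint $h_n(x,u)\le0$ and an a-priori unknown constraint $g_n(x,u)\le0$. Inequalities are element-wise. The estimate of $g_n$ available at time $k$ is $g_{n|k}$. Throughout, the current constraint is not underestimated:
$$g_k\le g_{k|k}.\tag{2}$$
This convention is tacit in [1] and is stated, with equality, in [4, Section II-A]. We write $\mathbb I_a^b:=\{a,\dots,b\}$, which is empty if $b<a$. Results of [1] are numbered as in its arXiv version.

## II. Problem Description

The first requirement on the controller is the following.

**Definition 1 (Safety).** A controller is *safe* from a given state at time $k_0$ if it returns an input at every time $k\ge k_0$, and the closed loop satisfies $h_k(x_k,u_k)\le0$ and $g_k(x_k,u_k)\le0$ at all these times.

The second requirement is to track a reference $r(\tau)=(r^x(\tau),r^u(\tau))$. In MPFTC the parameter $\tau$ is an auxiliary state with dynamics
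$$\tau_{k+1}=\tau_k+t_{\rm s}+v_k,\tag{3}$$
where $t_{\rm s}$ is the sampling time and $v_k$ is an auxiliary input.

A *trajectory* is a finite or infinite sequence of states and inputs that obeys (1) and (3). A *prediction at time $k$* is a trajectory that starts from the current state $(x_k,\tau_k)$. Its entries are written $x_{n|k},\tau_{n|k},u_{n|k},v_{n|k}$.

## III. Model Predictive Flexible Tracking Control

Fix $N\ge1$ and $w>0$. At time $k$, MPFTC solves the following problem over predictions of $N$ steps:
$$
\begin{aligned}
V_k:=\min\ &\sum_{n=k}^{k+N-1}\Big(q_r(x_{n|k},u_{n|k},\tau_{n|k})+wv_{n|k}^2\Big)+p_r(x_{k+N|k},\tau_{k+N|k})\\
\text{s.t. }\ &h_n(x_{n|k},u_{n|k})\le0,\quad g_{n|k}(x_{n|k},u_{n|k})\le0,\qquad n\in\mathbb I_k^{k+N-1},\\
&x_{k+N|k}\in\mathcal X^{\rm f}_k(\tau_{k+N|k}).
\end{aligned}\tag{4}
$$
It then applies $(u_k,v_k)=(u_{k|k},v_{k|k})$. The index $k$ on the terminal set, which is suppressed in [1], records its possible dependence on the current time and information.

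The next three assumptions are taken from [1, Assumptions 1, 3 and 4]. Only the third is used in Section IV.

**Assumption 1 (Cost bounds).** The costs $q_r$ and $p_r$ are nonnegative. There are $\mathcal K_\infty$-functions $\alpha_1,\alpha_2$ such that $q_r(x,u,\tau)\ge\alpha_1(\|x-r^x(\tau)\|)$ for all feasible $(x,u)$, and $p_r(x,\tau)\le\alpha_2(\|x-r^x(\tau)\|)$.

**Assumption 2 (Stabilizing terminal conditions).** The set $\mathcal X^{\rm f}_k=\mathcal X^{\rm f}$ is independent of $k$. There is a law $\kappa$ such that, for $x\in\mathcal X^{\rm f}(t)$ and $u=\kappa(x,t)$, we have $f(x,u)\in\mathcal X^{\rm f}(t+t_{\rm s})$, $h_n(x,u)\le0$ and $g_{n|k}(x,u)\le0$ for all $n,k$, and
$$p_r(f(x,u),t+t_{\rm s})-p_r(x,t)\le-q_r(x,u,t).$$

**Assumption 3 (Consistent predictions).** Along every prediction at time $k$,
$$g_{n|k+1}(x_{n|k},u_{n|k})\le g_{n|k}(x_{n|k},u_{n|k})\qquad\text{for all }n\ge k.$$

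**Theorem 1 (Nominal Convergence and Stability).** *Suppose that Assumptions 1–3 hold, that Problem (4) is feasible at time $k_0$, and that a minimizer exists and is applied whenever (4) is feasible. Then (4) stays feasible, $e_k:=\|x_k-r^x(\tau_k)\|\to0$, and $v_k\to0$.*

*If, in addition, there is $\rho>0$ such that every $\mathcal X^{\rm f}(t)$ contains the closed ball of radius $\rho$ about $r^x(t)$, then the tracking error is asymptotically stable.*

*Proof.* Continue the minimizer at time $k$ with the inputs $(\kappa,0)$. Along this trajectory, let $\ell_n$ be the stage cost, including $wv^2$, and let $p_n$ be the terminal cost. By Assumptions 2 and 3, the portion from $k+1$ to $k+1+N$ is feasible at time $k+1$, and
$$V_{k+1}\le V_k-\ell_k+(\ell_{k+N}+p_{k+N+1}-p_{k+N})\le V_k-\alpha_1(e_k)-wv_k^2 .$$
Summing gives $\sum_{k\ge k_0}\big(\alpha_1(e_k)+wv_k^2\big)\le V_{k_0}$, which proves both limits.

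If $e_{k_0}\le\rho$, then applying $(\kappa,0)$ from the start is feasible. By telescoping, its cost is at most $p_r(x_{k_0},\tau_{k_0})\le\alpha_2(e_{k_0})$. Hence $e_k\le\alpha_1^{-1}(\alpha_2(e_{k_0}))$ for all $k\ge k_0$. ∎

**Remark 1.** This is the standard argument [5]. Keeping the term $wv_k^2$ makes the separate treatment of $v_k$ in [1] unnecessary. The ball condition is not listed in [1, Theorem 1], but Example 2 shows that Lyapunov stability can fail without it.

## IV. Safety-Enforcing MPC

From now on we drop Assumptions 1 and 2. We first recall the terminal set of [1], then prove the main theorem, and finally compare the proof with earlier ones.

### A. Terminal Conditions

The safe set is described by the following assumption, which is [1, Assumption 5].

**Assumption 4 (Safe set).** There are sets $\mathcal X_{\rm safe}(\tau)$ such that every $x\in\mathcal X_{\rm safe}(\tau)$ has a *safe input*, that is, a pair $(u,v)$ with
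$$f(x,u)\in\mathcal X_{\rm safe}(\tau+t_{\rm s}+v),\qquad h_n(x,u)\le0,\qquad g_{n|k}(x,u)\le0\qquad\text{for all }n\ge k\ge0.$$

The construction in [1, Section IV-B] uses a second horizon $M\ge N$ and stabilizing sets $\mathcal X^{\rm s}(\tau)$ such that
$$\mathcal X_{\rm safe}(\tau)\subseteq\mathcal X^{\rm s}(\tau)\qquad\text{for every }\tau.\tag{5}$$
We need no other property of $\mathcal X^{\rm s}$. The terminal set $\mathcal X^{\rm f}_k(\tau)$ consists of those $x$ for which some trajectory that is at $(x,\tau)$ at time $k+N$ satisfies
$$
\begin{aligned}
&h_n(\bar x_n,\bar u_n)\le0,\quad g_{n|k}(\bar x_n,\bar u_n)\le0,\quad \bar x_n\in\mathcal X^{\rm s}(\bar\tau_n),\qquad n\in\mathbb I_{k+N}^{k+M-1},\\
&\bar x_{k+M}\in\mathcal X_{\rm safe}(\bar\tau_{k+M}).
\end{aligned}\tag{6}
$$

### B. Recursive Feasibility

**Theorem 2 (Recursive Feasibility).** *Suppose that Assumptions 3 and 4, convention (2) and inclusion (5) hold. Let the terminal set be given by (6), and let Problem (4) be feasible at time $k_0$. Let the controller apply, at each time, the first input of any feasible point of (4), optimal or not. Then (4) is feasible at every time $k\ge k_0$, and the controller is safe.*

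*Proof.* Take the feasible point used at time $k$. Continue it to time $k+M$ as in (6), and with safe inputs thereafter. The resulting trajectory satisfies
$$
\begin{aligned}
h_n(\bar x_n,\bar u_n)&\le0 &&\text{for all } n\ge k,\\
g_{n|k}(\bar x_n,\bar u_n)&\le0 &&\text{for all } n\ge k,\\
\bar x_n&\in\mathcal X^{\rm s}(\bar\tau_n) &&\text{for all } n\ge k+N,\\
\bar x_n&\in\mathcal X_{\rm safe}(\bar\tau_n) &&\text{for all } n\ge k+M,
\end{aligned}\tag{$7_k$}
$$
by (4) and (6) before time $k+M$, and by Assumption 4 and (5) from then on.

The same trajectory satisfies $(7_{k+1})$, because each range of $n$ shrinks and $g_{n|k+1}\le g_{n|k}$ along it. It passes through the closed-loop state at time $k+1$, and $(7_{k+1})$ contains every constraint of (4) and (6) at that time. Hence (4) is feasible at time $k+1$, and by induction at all times. Safety follows from (2) and the first two lines of $(7_k)$ at $n=k$. ∎

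**Remark 2.** Theorem 2 contains [1, Theorem 2]. That statement also lists regularity, reference feasibility and a stabilizing law as hypotheses, and it applies minimizers; none of this matters for feasibility. It further names a terminal controller, which does not enter (4). That controller optimizes over the inputs at time $k+N$ that satisfy $h_{k+N}\le0$ and $g_{k+N|k}\le0$ and lead into the next terminal set. The pair $(\bar u_{k+N},\bar v_{k+N})$ is such an input, so its problem is feasible too.

**Remark 3.** Assumption 3 is needed only for $k<n<k+M$, since safe inputs satisfy $g_{n|k+1}\le0$ directly. The proof also holds unchanged for varying horizons $1\le N_k\le M_k$, provided that the deadlines $k+N_k$ and $k+M_k$ never decrease.

### C. Comparison with Earlier Proofs

Relative to [1], the proof dispenses with the auxiliary optimization problem, the lemma on its recursive feasibility with its four shifted sequences, and the prolongation by the terminal controller.

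The shift-and-append argument can also be applied directly to the $M$-step problem formed by (4) and (6). One then checks the retained stages, the former final state (which must now lie in $\mathcal X^{\rm s}$ if $M>N$), the appended input, and the new final state. These checks differ because the constraints occupy finite windows, and a moving window gains an index whenever it loses one. In $(7_k)$ the windows are half-lines, so no index is ever gained and the step from $k$ to $k+1$ is a single monotonicity statement.

The feasible point we obtain is the usual shifted candidate. What disappears is its piecewise verification, at the price of using safe inputs indefinitely instead of once. The saving is therefore substantial relative to [1] and modest relative to the classical argument, which is already short.

## V. Examples

The first example shows that none of Assumption 3, Assumption 4 and inclusion (5) can be dropped from Theorem 2. The second concerns the ball condition in Theorem 1.

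**Example 1.** Let $f(x,u)=\max(x-1,0)$, $x_0=2$, $N=1$, $M=2$, $h\equiv0$, $g\equiv0$, $\mathcal X_{\rm safe}=\{0\}$ and $\mathcal X^{\rm s}=\mathbb R$. All hypotheses of Theorem 2 hold. Each change below violates exactly one of the three, and leaves (4) feasible at time $0$ but infeasible at time $1$.

- (a) Set $g_1(x,u)=g_{1|k}(x,u)=x$ for $k\ge1$. Assumption 3 fails, and $g_{1|1}(x_1,u)=1>0$.
- (b) Set $\mathcal X_{\rm safe}=\{1\}$ and $x_0=3$. Assumption 4 fails, and $x_{3|1}=0\notin\mathcal X_{\rm safe}$.
- (c) Set $\mathcal X^{\rm s}=\{1\}$. Inclusion (5) fails, and $x_{2|1}=0\notin\mathcal X^{\rm s}$.

**Example 2.** Let $f(x,u)=(1-x)(x+u)$, with known constraints $x\ge0$ and $u\ge0$. Take $g\equiv0$, $r\equiv0$, $N=2$, $q_r=x^2+u^2$, $p_r=2x^2$, $\mathcal X^{\rm f}=\{0\}$ and $\kappa(x,t)=-x$. All hypotheses of [1, Theorem 1] hold.

For $x_0\in(0,1)$, every admissible input gives $x_{1|0}>0$, so the terminal constraint
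$$(1-x_{1|0})(x_{1|0}+u_{1|0})=0$$
forces $x_{1|0}=1$. This value is reached with the admissible input $u_{0|0}=1/(1-x_0)-x_0$. The closed loop is thus $x_0,1,0,0,\dots$, however small $x_0$ is. It converges, but the origin is not Lyapunov stable.

## VI. Conclusions

In this paper, we have reproved the safety theorem of [1] from its essential hypotheses: an exact model, a feasible start, consistent predictions that cover the current constraint, and an invariant safe set inside the stabilizing set. Once a plan is continued forever, the passage of time only relaxes the conditions it must meet. The argument does not address model error, or stability while the unknown constraints obstruct the reference.
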